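# Causal Discovery from a Fixed Number of Experiments in a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter knows the essential graph of a causal DAG and can afford $M$ experiments, each on at most $k$ variables. We prove that $O(\epsilon^{-20})$ parallel rounds, with the same budget, orient as large a portion of the edges as the best fully sequential strategy, up to an additive $\epsilon$. The number of rounds does not depend on the graph, on $M$, or on $k$. This holds in the Bayesian setting with any modular prior and in the minimax setting with randomized strategies. For bounded $k$ and the uniform prior, we obtain a polynomial-time additive approximation scheme for the optimal sequential design. We also show that $\Omega(1/\epsilon)$ rounds can be necessary. Finally, the optimal one-round design is NP-hard to approach, yet for any prior that can be conditionally sampled, two rounds efficiently come within $\epsilon$ of it.

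## 1. Introduction

Observational data determine a causal DAG only up to Markov equivalence. The remaining edges must be oriented by experiments, and there are often too few experiments to orient them all. Ghassami, Salehkaleybar and Kiyavash (2017) asked what portion of the structure a fixed number of experiments can recover. They chose all experiments at once, so that these can run in parallel. For graphs with few triangles and bounded degree, they gave an algorithm whose approximation ratio is independent of the number of variables.

Their work raises two questions about general causal structures:

1. How much is lost by running the experiments in parallel, instead of letting each depend on all earlier outcomes?
2. Can a nearly optimal use of the budget be computed?

**Contributions.** We answer both questions up to an arbitrarily small portion $\epsilon$ of the edges, with no assumption on triangles, degrees or clique sizes.

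- A number of rounds that depends only on $\epsilon$ matches the optimal sequential policy, with no extra experiments. We prove this for modular priors (Theorem 2) and in the minimax setting (Theorem 4). The Bayesian policy runs in polynomial time for bounded $k$, and for every $k$ once $M$ exceeds a constant.
- For an arbitrary prior, an efficient two-round policy matches the optimal one-round design (Theorem 3).
- The number of rounds must grow polynomially in $1/\epsilon$ (Theorem 5). The second round in Theorem 3 cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 6).

The main tool is a decomposition theorem (Theorem 1). After one round that uses a small part of the budget, the experimenter can name small disjoint sets that contain almost all unoriented edges and mostly behave as separate problems. This holds even when the unoriented graph still has very large components.

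**Related Work.** For one round and $k=1$, the expected number of oriented edges is submodular, so a greedy algorithm obtains a $1-1/e$ fraction of the optimum (Ghassami et al., 2018). The one-round minimax problem is solved exactly on trees (Ghassami et al., 2019). Agrawal et al. (2019) and Sussex et al. (2021) give approximation guarantees for the design of a single batch. These guarantees do not compare with the optimal sequential policy.

The closest work on rounds is by Choo and Shiragur (2023b). To orient *every* edge in $r\le\log n$ rounds, they show that $\Theta(rn^{1/r})$ times the verification number of experiments is necessary and sufficient in the worst case. For adaptive submodular objectives, Esfandiari et al. (2021) obtain a $1-1/e-\epsilon$ fraction of the sequential optimum in $O(\log n\log M)$ rounds. Our error is additive, but it is arbitrarily small and our number of rounds is constant.

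Several ingredients are borrowed. Lemmas 1–3 restate, in the form we need, structure found by Hauser and Bühlmann (2012) and Choo and Shiragur (2023a). Choo et al. (2022) used clique separators for causal search. Closure under induced paths is the convexity of Farber and Jamison (1986). Pricing a shared budget follows Whittle (1988), and learning the price on a random sample follows Devanur and Hayes (2009).

## 2. Model Description

### 2.1 Preliminaries

We assume faithfulness, no hidden variables, and exact knowledge of the distributions. Let $G=(V,E)$, with $|V|=n$, consist of the undirected edges of the essential graph. It is chordal and may be disconnected. The Markov equivalence class corresponds to the set $\mathcal D(G)$ of acyclic orientations of $G$ in which every parent set is a clique. In any chordal graph, each edge takes both directions among these orientations (Andersson et al., 1997).

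An *experiment* is a set of vertices, called its targets. It *cuts* an edge or a vertex set if it contains some but not all of its vertices. Its outcome is the direction of every edge it cuts. Two members of $\mathcal D(G)$ are interventionally Markov equivalent exactly when they give the same outcomes (Hauser and Bühlmann, 2012).

**Definition 1.** After some experiments, an edge is *resolved* if all members of $\mathcal D(G)$ consistent with the outcomes direct it in the same way. The *cells* are the components of the graph on $V$ formed by the unresolved edges.

Cells can be computed in polynomial time by the Meek rules. For $D\in\mathcal D(G)$, write $u\preceq v$ if $u$ is an ancestor of $v$. Each vertex is its own ancestor and descendant.

**Lemma 1.** *Let $D\in\mathcal D(G)$.*

*(a) Every vertex of an induced path is an ancestor of one of its ends. Every connected set $X$ has a unique vertex $\operatorname{top}(X)$ with no parent in $X$, and it is an ancestor of all of $X$.*

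*(b) A non-descendant of $c$ that is adjacent to a descendant of $c$ is a parent of $c$.*

*(c) The ancestors of any vertex are totally ordered by $\preceq$.*

*Proof.* (a) An induced path has no collider, which gives the first claim. It also rules out an induced path in $X$ between two vertices with no parent in $X$. Following parents inside $X$ therefore always leads to the same vertex.

(b) Let $a$ be the non-descendant, and let $c=c_0\to\dots\to c_j$ end at a neighbor of $a$. Then $a\to c_j$. If $a\to c_i$ with $i>0$, then $a$ is adjacent to $c_{i-1}$, and so $a\to c_{i-1}$. Hence $a\to c$.

(c) Suppose $c,c'\preceq v$ and $c\not\preceq c'$. By (b), a directed path from $c'$ to $v$ contains a parent of $c$. ∎

**Definition 2.** A connected set $H$ is *sealed* in $D$ if all its vertices have the same parents outside $H$.

**Lemma 2.** *(a) A sealed set $H$ is convex: if $u\preceq x\preceq v$ and $u,v\in H$, then $x\in H$. Replacing $D[H]$ by any member of $\mathcal D(G[H])$ gives a member of $\mathcal D(G)$.*

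*(b) Cells are sealed and no experiment cuts them. An edge is unresolved if and only if it lies in a sealed set that no experiment cuts.*

*(c) If the experiments, restricted to a set $H$, resolve an edge within $\mathcal D(G[H])$, then they resolve it in $G$. The converse holds if $H$ is sealed.*

*Proof.* (a) A directed path that leaves $H$ can re-enter only through a parent of all of $H$, which would create a cycle. So $H$ is convex and the replacement is acyclic. The outside parents form a clique adjacent to all of $H$, so parent sets remain cliques.

(b) Let $\{a,b\}$ be an unresolved edge of a cell $C$, and let $x\to a$ with $x\notin C$. Edges between $x$ and $C$ are resolved. A consistent orientation with $b\to a$ shows that $x$ is adjacent to $b$, and one with $a\to b$ shows that $x\to b$. Hence $C$ is sealed. It is not cut, because cut edges are resolved. Conversely, by (a), an edge of an uncut sealed set can be reversed without changing any outcome.

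(c) Consistent orientations of $G$ restrict to consistent orientations of $G[H]$. If $H$ is sealed, (a) shows that all consistent orientations of $G[H]$ arise in this way. ∎

For an edge $e$, delete the common neighbors of its ends, and let $X_e$ be the component containing $e$. This set does not depend on $D$.

**Lemma 3.** *Let $e$ be directed as $a\to b$, and let $C$ be a sealed set containing $e$. Every ancestor of $b$ in $X_e$ belongs to $C$. The set*
$$J_e=\{v:\operatorname{top}(X_e)\preceq v\preceq b\}$$
*is the smallest sealed set containing $e$.*

*Proof.* Suppose $x\in X_e\setminus C$ and $x\preceq b$. By convexity, $x$ is not a descendant of $\operatorname{top}(C)$. By Lemma 1(b), a path in $X_e$ from $b$ to $x$ contains a parent of $\operatorname{top}(C)$. That parent is a common neighbor of $a$ and $b$, a contradiction. In particular $w=\operatorname{top}(X_e)$ lies in $C$, and so $J_e\subseteq C$.

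The set $J_e$ is connected and contains $e$. By Lemma 1(b), an outside parent of any of its vertices is a parent of $w$. Conversely, a parent of $w$ lies outside $X_e$, so it is a common neighbor of $a$ and $b$. By Lemma 1(b), it is a parent of every vertex of $J_e$. ∎

Every vertex-weighted chordal graph has a nonempty clique whose removal leaves components of at most half the total weight, and one can be found in polynomial time (Gilbert et al., 1984). To *split at level $\theta$* means to remove such a clique from each component of weight above $\theta$, and to repeat until no such component remains.

**Lemma 4.** *Splitting a graph of weight $w$ at level $\theta$ removes at most $2w/\theta$ cliques.*

*Proof.* By induction, a connected set of weight $w>\theta$ causes at most $2w/\theta-1$ removals. The step is immediate if the first removal leaves no component above $\theta$, or at least two. If it leaves exactly one, that component has weight at most $w/2$. ∎

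### 2.2 Problem Definition

Let $\mu$ be any probability distribution on $E$. The *gain* of a set of experiments is the $\mu$-weight of the resolved edges, and the loss is one minus the gain. For uniform $\mu$, the loss is the portion of edges left unoriented. For $X\subseteq V$, let $\mu(X)$ be the weight of the edges inside $X$.

An *$r$-round policy* performs at most $M$ experiments, each of size at most $k$, in at most $r$ batches. Each batch may depend on earlier outcomes and on private randomness. Given a prior $P$ on $\mathcal D(G)$, the Bayesian and minimax values are
$$U_r=\max_\pi\ \mathbb E_{D\sim P}[\text{gain}],\qquad W_r=\max_\pi\ \min_{D\in\mathcal D(G)}\mathbb E[\text{gain}],$$
where $\pi$ ranges over $r$-round policies. Thus $r=1$ is the parallel design problem and $r=M$ is the fully sequential one. Put $m=Mk$.

**Definition 3.** A prior is *modular* if $P(D)\propto\prod_v\phi_v(\operatorname{Pa}_D(v))$ for nonnegative functions $\phi_v$ (Friedman and Koller, 2003).

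The uniform prior is modular, as is every prior on the root of a tree.

Algorithms access $P$ through an oracle. Given outcomes of any experiments, it samples from $P$ conditioned on them, or reports that they have probability zero. For a tree the oracle is trivial. For the uniform prior, Lemma 2 reduces it to sampling uniformly from $\mathcal D(G[C])$ for each cell $C$, which takes expected polynomial time (Wienöbst et al., 2023).

In the proofs of the upper bounds, we take $1/\epsilon$ to be an integer with $1/\epsilon\ge10$ and establish an error of $O(\epsilon)$. Rescaling $\epsilon$ gives the stated results.

## 3. Optimal Solution

This section bounds the optimal sequential policy by a sum of local problems. It then shows how to attain that bound in few rounds when the local problems are small.

Fix disjoint connected sets $H_1,H_2,\dots$, called *modules*, and put $\mu_i=\mu(H_i)$. A *local policy* for $H_i$ is a sequential policy on $G[H_i]$ that makes at most $\mu_im/\epsilon$ single-vertex experiments. Its gain $g\le\mu_i$ is computed within $\mathcal D(G[H_i])$. Its cost $c\le\mu_i/\epsilon$ is its number of experiments divided by $m$. For a price $\lambda\ge0$ and a distribution $Q$ on $\mathcal D(G[H_i])$, let
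$$v_i(\lambda,Q)=\max\ \mathbb E_Q[g-\lambda c],$$
where the maximum is over local policies.

**Lemma 5.** *Let $D$ be random, and let $A$ be a random set of indices of modules sealed in $D$. Suppose that, given $A$ and the directions of all edges not inside these modules, the orientations $D[H_i]$, $i\in A$, are independent with fixed laws $Q_i$. Then every sequential policy satisfies*
$$\mathbb E[\text{gain}]\le 1-\mathbb E\sum_{i\in A}\mu_i+\sum_iv_i(\lambda,Q_i)+\lambda+\epsilon .$$

*Proof.* Replace each experiment by single-vertex experiments on its targets. This only adds information, and gives a policy $\pi$ with at most $m$ experiments.

Define a randomized local policy for $H_i$, facing an orientation drawn from $Q_i$, as follows. It privately samples $(D,A)$ and does nothing if $i\notin A$. Otherwise it simulates $\pi$ on $D$, with $D[H_i]$ replaced by the real orientation. Only targets in $H_i$ need a real experiment. It stops if it is about to exceed $\mu_im/\epsilon$ of these. The replacement does not change the law of $(D,A)$, so the expected costs of these local policies sum to at most $1$. Their expected gains therefore sum to at most $\sum_iv_i(\lambda,Q_i)+\lambda$.

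In any run of $\pi$, the modules that receive more than $\mu_im/\epsilon$ targets have total weight at most $\epsilon$. In every other module with $i\in A$, the local policy gains as much as $\pi$, by Lemma 2(c). ∎

Let $\Lambda=\{\epsilon,2\epsilon,\dots,1\}$. Suppose we have a deterministic local policy for every module and every $\lambda\in\Lambda$. Let $g^\lambda$ and $c^\lambda$ be the total gain and cost on $D$ of the policies indexed by $\lambda$, and define
$$\Phi(D)=\min\Big\{1,\ \min_{\lambda\in\Lambda}\big(g^\lambda-\lambda c^\lambda+\lambda\big)\Big\}.$$

**Lemma 6.** *Suppose $\mu_i\le\tau\le\epsilon^9$ for all $i$, and put $L=\tau m/\epsilon$. There is a randomized policy with at most $2L$ rounds and $(1-2\epsilon)M+2L$ experiments that, for every $D$, resolves expected weight at least $\Phi(D)-13\epsilon$ inside the modules.*

*Proof.* The policy has two stages. In each stage it runs at most one local policy per module, all in parallel, which takes at most $L$ rounds. The targets of a round lie in distinct modules and are grouped into experiments of size $k$, with at most one incomplete group. Local gains are gains in $G$ by Lemma 2(c). The policy halts before its total cost would exceed $1-2\epsilon$. This gives the bounds on rounds and experiments.

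Consider the linear program
$$\max\Big\{\sum_\lambda x_\lambda g^\lambda:\ \sum_\lambda x_\lambda c^\lambda\le1,\ \sum_\lambda x_\lambda\le1,\ x\ge0\Big\}.$$
By duality its value is $\min_{y\ge0}\big[y+\max\{0,\max_\lambda(g^\lambda-yc^\lambda)\}\big]$. For $y\ge1$ the bracket is at least $1$. For $y<1$, choose $\lambda\in\Lambda$ with $y\le\lambda\le y+\epsilon$. This shows that the value is at least $\Phi(D)-\epsilon$.

In the first stage, each module independently runs its $\lambda$-policy with probability $\epsilon^3$ for each $\lambda$, and otherwise stays idle. Dividing the observed totals by $\epsilon^3$ gives unbiased estimates of every $g^\lambda$ and $c^\lambda$. Each has variance at most $\epsilon^{-3}\sum_i(\mu_i/\epsilon)^2\le\tau/\epsilon^5$. By Chebyshev's inequality, all $2/\epsilon$ estimates are within $\epsilon$, except with probability $2\epsilon$. When they are, this stage costs at most $\epsilon^2(1/\epsilon+\epsilon)\le2\epsilon$.

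Now solve the program with the estimated coefficients and with cost bound $1-6\epsilon$. An optimal solution of the true program, scaled by $1-7\epsilon$, is feasible. So the computed solution $x$ has true gain at least $\Phi(D)-10\epsilon$ and true cost at most $1-5\epsilon$.

In the second stage, each module independently runs its $\lambda$-policy with probability $x_\lambda$. The cost has variance at most $\tau/\epsilon^2$, so it exceeds $1-4\epsilon$ with probability at most $\epsilon$. Outside the two failure events the policy does not halt early, and these events reduce the expected gain by at most $3\epsilon$. ∎

## 4. Efficient Learning Algorithm

We now need a first round that produces modules to which Lemma 5 applies. The cells themselves may be too large. For example, suppose $D$ begins with a huge clique, and many small cliques are each joined to all of it. They remain in one cell until the last vertex of the huge clique is targeted, although they are already sealed. Our algorithm recognizes such sets without cutting them apart.

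Fix $\tau\in(0,1]$ and $\eta\le1/2$ with $1/\eta$ an integer. Put
$$\delta=\eta\tau,\qquad h=2/\delta,\qquad\gamma=\eta^2/h,\qquad s=\lceil2/(\eta\gamma)\rceil .$$
Let $\nu$ be the distribution of a random end of a $\mu$-random edge. Then $\mu(X)\le\nu(X)$ for every $X\subseteq V$.

**Core and lobes.** Split $G$ at level $\delta$ with respect to $\nu$. Let $K_1,K_2,\dots$ be the removed cliques, of which there are at most $h$, and let $Z$ be their union. While some component of $G-Z$ has two nonadjacent neighbors, add to $Z$ a shortest path that joins them through that component. Such a path is induced. By Lemma 1(a),
$$\text{in every }D,\text{ each vertex of }Z\text{ is an ancestor of the last vertex of some }K_j.\tag{1}$$

The components of the final $G-Z$ are the *lobes*. Each lobe $Y$ has $\nu(Y)\le\delta$, and its neighborhood $N(Y)\subseteq Z$ is a clique. A lobe is *light* if $\nu(Y)\le\gamma$, and *heavy* otherwise. It is *active* in $D$ if some edge is directed from $Y$ to $Z$. If $Y$ is not active, then by Lemma 1(b) every vertex of $N(Y)$ is an ancestor of all of $Y$.

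**Anchors.** If an edge has an end in $Z$, fix one such end as its *anchor*. If $e$ lies in a lobe $Y$ and $X_e\not\subseteq Y$, fix a vertex of $X_e\cap N(Y)$ as its anchor. Other edges have no anchor.

**Algorithm 1** (first round, with $p\ge1/\eta$ experiments). The draws in steps 1–3 are independent.

1. Draw $s$ edges from $\mu$. Let $\mathcal I$ be the set of their anchors.
2. Draw $D_1,\dots,D_{1/\eta}$ from $P$, and draw $s$ vertices from $\nu$. For each light lobe $Y$ containing a drawn vertex, and each $D_l$ in which $Y$ is active, add to $\mathcal I$ the last vertex of $N(Y)$ in $D_l$.
3. Split each heavy lobe $Y$ at level $\eta\nu(Y)$. Whenever a clique $K$ is removed from a connected set $X$, give each vertex of $X$ a *representative* in $K$. This is the vertex itself if it lies in $K$, and otherwise a neighbor of its component of $X-K$. Draw $1/\eta$ vertices from $\nu$ conditioned on $X$, and add their representatives to $\mathcal I$.
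4. Partition $\mathcal I$ uniformly at random into $p$ parts whose sizes differ by at most one. Perform these $p$ experiments. Call a cell that avoids $\mathcal I$ *small* if its $\mu$-weight is at most $\tau$, and *large* otherwise.
5. Draw $D'$ from $P$ conditioned on the outcomes. Compute the cells that $D'$ would give if the experiment $Z$ were also performed. Output as modules those that avoid $Z$ and lie in a large cell, together with the small cells.

Steps 1–3 add at most $s$, $s/\eta$ and $2/(\eta^2\gamma)$ vertices, respectively. Hence
$$|\mathcal I|\le14/(\eta^5\tau).\tag{2}$$

The modules are disjoint, have weight at most $\tau$, and contain only unresolved edges. Each is sealed in $D'$. Call a module *good* if it is also sealed in the true DAG $D$, with the same outside parents as in $D'$. Let $\beta$ be the weight of the unresolved edges that lie in no good module.

### 4.1 Analysis

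Our aim is to bound $\mathbb E\beta$ for an arbitrary prior.

Fix $D$. The $j$th *strand* consists of the ancestors of the last vertex of $K_j$ that lie in no earlier strand. There are at most $h$ strands. Each is totally ordered, and by (1) they cover $Z$. If $u\preceq v$ and $u$ is not in the strand of $v$, then the first vertex of that strand lies between $u$ and $v$.

By convexity, a cell meets a strand in consecutive vertices. Call a nonempty intersection of a large cell with a strand a *segment*. Every segment contains the top of its cell or the first vertex of its strand. There are at most $1/\tau\le h$ large cells, so there are at most $2h$ segments.

**Lemma 7.** *Fix $D$ and a family of items, each with a position in $Z$ and a weight at most $\gamma$, with total weight at most $1$. Make $s$ independent draws, each selecting an item with probability equal to its weight. Suppose that a large cell never contains the positions of two distinct drawn items. Then the items positioned in large cells have expected weight at most $14\eta^2$.*

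*Proof.* Order the items along each strand. Divide them into consecutive groups of weight at most $2\gamma$, so that all groups but the last on each strand have weight at least $\gamma$. The groups with no drawn item have expected total weight at most $h\gamma+e^{-s\gamma}\le2\eta^2$.

A segment meets at most three of the other groups: one that it contains entirely, and one at each end. These contribute at most $2h\cdot3\cdot2\gamma=12\eta^2$. ∎

**Lemma 8.** *The light lobes that are active in $D$ and meet a large cell have expected $\nu$-weight at most $17\eta$.*

*Proof.* For an active lobe $Y$, let $z(Y)$ be the last vertex of $N(Y)$. Then $\operatorname{top}(Y)\preceq z(Y)$. Define the *span* of $Y$ as $\{c:\operatorname{top}(Y)\preceq c\preceq z(Y)\}$.

Apply Lemma 1(b) to a path from $\operatorname{top}(Y)$ through $Y$ to $z(Y)$. It shows that every vertex of the span, other than $\operatorname{top}(Y)$, has a parent in $Y$. Parent sets are cliques and distinct lobes are nonadjacent. We obtain two facts:

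- (i) The spans of distinct active lobes are disjoint.
- (ii) Every parent of $z(Y)$ in $Z$ belongs to $N(Y)$.

First consider active lobes $Y$ that meet a large cell $C$ with $z(Y)\notin C$. Since $\mu(C)>\delta$, the cell is not contained in $Y$. It therefore meets $N(Y)$, and $\operatorname{top}(C)\preceq z(Y)$. The vertices $\operatorname{top}(Y)$ and $\operatorname{top}(C)$ have a common descendant in $Y\cap C$, so they are comparable. The later one, $c$, lies both in $C$ and in the span.

If $c$ and $z(Y)$ share a strand, the span contains the last vertex of a segment. Otherwise it contains the first vertex of a strand. By (i), there are at most $3h$ such lobes, and the light ones weigh at most $3h\gamma=3\eta^2$.

Next, a lobe that is active with probability $q$ is active in $D$ and in none of the $D_l$ with probability $q(1-q)^{1/\eta}\le\eta$. Such lobes contribute at most $\eta$ in expectation.

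Finally, fix $D$ and one $D_l$. Take as items the light lobes active in both, with weight $\nu(Y)$ and position $z(Y)$ computed in $D$. We check the hypothesis of Lemma 7 for the draws in step 2.

Suppose a large cell $C$ contains $z(Y)$ and $z(Y')$ for distinct drawn items. Let $u$ and $u'$ be the last vertices of $N(Y)$ and $N(Y')$ in $D_l$. They belong to $\mathcal I$, so they lie outside $C$. In $D$, the vertex $u$ is a parent of $z(Y)$. Since $C$ is sealed, it is also a parent of $z(Y')$, and (ii) gives $u\in N(Y')$. Symmetrically, $u'\in N(Y)$. Each of $u,u'$ is then no later than the other in $D_l$, so $u=u'$. This contradicts (i) for $D_l$.

Lemma 7 gives $14\eta^2$ for each of the $1/\eta$ samples. The total is at most $3\eta^2+\eta+14\eta\le17\eta$. ∎

**Lemma 9.** *The vertices that lie both in a heavy lobe and in a large cell have expected $\nu$-weight at most $4\eta$.*

*Proof.* Fix $D$ and a heavy lobe $Y$. For a set $X$ arising in its splitting, let $f(X)$ be the expected weight of the vertices of $X$ that have no ancestor among the targets chosen for $X$ and its subsets. If $X$ is not split further, then $f(X)\le\eta\nu(Y)$.

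Otherwise, let $v$ be the earliest drawn representative in the clique $K$. A fresh draw has a strictly earlier representative than all $1/\eta$ actual draws with probability at most $\eta$. So the vertices whose representatives precede $v$ have expected weight at most $\eta\nu(X)$.

Take any other vertex $y\in X$ that is not a descendant of $v$. It lies in a component $X'$ of $X-K$, and its representative is a descendant of $v$. By Lemma 1(b), $X'$ contains a parent of $v$. At most one component can do so, and which one it is does not depend on the draws made for the components. Hence
$$f(X)\le\eta\nu(X)+\max_{X'}f(X').$$
Weights at least halve at each step, so $f(Y)\le3\eta\nu(Y)$.

It remains to count vertices $y\in Y\cap C$, with $C$ large, that have an ancestor $v\in\mathcal I\cap Y$. By convexity, $v$ is not a descendant of $\operatorname{top}(C)$. A path in $Y$ from $y$ to $v$ thus contains a parent of $\operatorname{top}(C)$. That parent is adjacent to all of $C$, so $C$ meets no other lobe. Each such cell contributes at most $\delta$, for a total of at most $\delta/\tau=\eta$. ∎

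**Theorem 1.** *For every chordal graph, all edge weights and every prior, Algorithm 1 runs in time polynomial in $n$, $1/\eta$ and $1/\tau$, targets at most $14/(\eta^5\tau)$ vertices, and satisfies $\mathbb E\beta\le46\eta$.*

*Proof.* Only the last claim remains. Each cell either avoids $\mathcal I$ or lies inside one experiment. Edges inside an experiment have expected weight at most $1/p\le\eta$. Small cells are good modules. Among the edges of large cells, discard three kinds.

1. *Edges whose anchor lies in their cell.* Divide each anchored edge into items of weight at most $\gamma$, positioned at its anchor. No anchor drawn in step 1 lies in a large cell, so Lemma 7 bounds the expected weight by $14\eta^2\le7\eta$.
2. *Edges inside a heavy lobe.* Lemma 9 gives $4\eta$.
3. *Edges inside a light lobe that is active in $D$ or in $D'$.* The two DAGs give the same cells and have the same joint law with the experiments. Lemma 8 applies to both and gives $34\eta$.

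These bounds sum to $46\eta$. We show that every other edge $e$ of a large cell $C$ lies in a good module.

Such an edge lies in a lobe $Y$ that is active in neither $D$ nor $D'$. If it had an anchor, the anchor would be an ancestor of both ends and would lie in $C$ by Lemma 3. Hence $X_e\subseteq Y$. No edge of $D'$ is directed out of $Y$, so the sealed set $J_e$ of $D'$ lies in $Y\cap C$. It avoids $\mathcal I$ and $Z$. By Lemma 2(b), $e$ lies in a module $H\subseteq Y$.

Let $D''$ follow $D$ inside $Y$ and $D'$ elsewhere. Vertices of $Y$ have their parents from $D$, other vertices have their parents from $D'$, and no edge is directed out of $Y$. So $D''\in\mathcal D(G)$. It agrees with $D'$ on every edge cut by $Z$ or by a performed experiment. Thus $H$ is a cell of $D''$ for these experiments, with the same outside parents as in $D'$. The vertices of $H$ have the same parents in $D''$ and in $D$, so $H$ is good. ∎

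### 4.2 Bayesian Setting

Call a randomized policy *efficient* if it runs in time $n^{k\cdot\mathrm{poly}(1/\epsilon)}$, and in time $n^{\mathrm{poly}(1/\epsilon)}$ once $M$ exceeds a fixed polynomial in $1/\epsilon$. Oracle calls count as single steps.

Put $M_0=28\epsilon^{-20}$. When $M\ge M_0$, we run Algorithm 1 with
$$\eta=\epsilon^2,\qquad\tau=28\epsilon^{-11}/m,\qquad p=\lfloor\epsilon M\rfloor.\tag{3}$$
By (2), $|\mathcal I|\le\epsilon m/2\le pk$, so each experiment has size at most $k$. Also $\tau\le\epsilon^9$, $L=28\epsilon^{-12}$ and $2L\le\epsilon M$. Hence Algorithm 1 followed by the policy of Lemma 6 uses at most $M$ experiments and at most $1+2L\le M_0$ rounds. Let $g_0$ be the gain of the first round.

**Theorem 2.** *For every essential graph, every $M$ and $k$, and every modular prior, there is an efficient policy with $O(\epsilon^{-20})$ rounds and at most $M$ experiments whose expected gain is at least $U_M-\epsilon$.*

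*Proof.* We first recall sparse sampling (Kearns et al., 2002). Consider a decision problem with $T$ steps, at most $a$ choices per step, a final payoff in $[-1/\epsilon,1]$, and a sampler for the next outcome. Estimate the value of each choice by averaging recursive estimates at $b$ sampled outcomes, and take the best choice.

Let $b=\mathrm{poly}(T,\log a,1/\epsilon,1/\xi)$. By Hoeffding's inequality and a union bound over the recursion tree, all sample averages of true values are accurate to $\xi/(4T^2)$, except with probability $\epsilon\xi/(4T)$. Each step then loses at most $\xi/T$ in expectation. This gives a policy within $\xi$ of optimal that uses $(ab)^{O(T)}$ samples.

If $M<M_0$, apply this to the whole problem with $T=M$. Now let $M\ge M_0$, and run Algorithm 1 with (3). Condition on everything it has drawn and observed. Let $\bar\beta$ be the conditional mean of $\beta$. Let $\Gamma$ be the conditional mean gain of a fixed optimal sequential policy run from scratch on $D$, so that $\mathbb E\Gamma=U_M$.

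Let $Q_i$ be the law of $D[H_i]$ given that all other edges are directed as in $D'$. The oracle can sample from it. If $S_i$ is the outside parent set of $H_i$ in $D'$, then
$$Q_i(F)\propto\prod_{v\in H_i}\phi_v\big(S_i\cup\operatorname{Pa}_F(v)\big),\qquad F\in\mathcal D(G[H_i]).$$
Neither the first-round outcomes nor the goodness of any module depends on edges inside modules. By modularity and Lemma 2(a), the good modules satisfy the hypothesis of Lemma 5. Their weight is $1-g_0-\beta$, so for every $\lambda$,
$$\sum_iv_i(\lambda,Q_i)+\lambda\ge\Gamma-g_0-\bar\beta-\epsilon.\tag{4}$$

For each $i$ and $\lambda\in\Lambda$, use sparse sampling with $T\le L$ to obtain a local policy within $\epsilon/n$ of $v_i(\lambda,Q_i)$. It stops if it sees an outcome of $Q_i$-probability zero. Fix the random choices of these policies independently, and run the policy of Lemma 6. The total time is $n^{\mathrm{poly}(1/\epsilon)}$.

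For the analysis, replace $D[H_i]$ by a fresh sample from $Q_i$ in each module that is not good. Let $\tilde\Phi$ be the value of $\Phi$ on the resulting local orientations, which are independent with laws $Q_i$. Each module contributes at most $\mu_i/\epsilon$ in absolute value to $g^\lambda-\lambda c^\lambda$. Therefore $\Phi\ge\tilde\Phi-2\beta/\epsilon$.

Each of the $1/\epsilon$ sums defining $\tilde\Phi$ has standard deviation at most $\sqrt\tau/\epsilon\le\epsilon^2$. By (4), each has mean at least $\Gamma-g_0-\bar\beta-2\epsilon$, a number that is at most $1$. Hence $\mathbb E\tilde\Phi\ge\Gamma-g_0-\bar\beta-3\epsilon$.

The first round resolved no edge inside a module. By Lemma 6, the conditional expected total gain is at least
$$g_0+\mathbb E\Phi-13\epsilon\ \ge\ \Gamma-16\epsilon-3\bar\beta/\epsilon .$$
Theorem 1 gives $\mathbb E\bar\beta\le46\epsilon^2$, so the expected gain is at least $U_M-154\epsilon$. ∎

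Modularity is not needed to compete with the parallel designs of Ghassami et al. (2017).

**Theorem 3.** *For every essential graph, every $M$ and $k$, and every prior, there is an efficient two-round policy with at most $M$ experiments whose expected gain is at least $U_1-\epsilon$.*

*Proof.* If $M<M_0$, estimate the gain of every design by sampling. Otherwise run Algorithm 1 with (3), and condition on its draws and outcomes.

For $J\subseteq H_i$ with $|J|\le\mu_im/\epsilon$, let $f_i(J)$ be the posterior mean of the local gain of single-vertex experiments on $J$. Estimate all these values to within $\epsilon/n$, with failure probability at most $\epsilon$. By a knapsack dynamic program, choose sets $J_i$ that maximize the estimated sum subject to $\sum_i|J_i|\le(1-\epsilon)m$.

List the chosen vertices module by module, and deal them cyclically to the remaining $M-p\ge L$ experiments. Each experiment gets at most $k$ vertices, and at most one from each module. The expected gain is at least $g_0+\sum_if_i(J_i)$.

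Let $I^*$ be the set of targets of an optimal one-round design. Put $J_i^*=I^*\cap H_i$, replaced by $\emptyset$ if it has more than $\mu_im/\epsilon$ vertices. The modules affected weigh at most $\epsilon$. By Lemma 2(c), the design has conditional mean gain at most $g_0+\bar\beta+\epsilon+\sum_if_i(J_i^*)$.

Drop nonempty sets $J_i^*$ in increasing order of $f_i(J_i^*)/|J_i^*|$ until the size constraint holds. If any are dropped, we lose at most $\epsilon m+L\le2\epsilon m$ of more than $(1-\epsilon)m$ targets, and hence at most $3\epsilon$ of gain. The remaining sets are feasible for the dynamic program. Averaging and applying Theorem 1 completes the proof. ∎

### 4.3 Minimax Setting

The next theorem makes no claim about running time. Its guarantee holds for every DAG, in expectation over the experimenter's randomness. The benchmark $W_M$ is at least the worst-case gain of every deterministic sequential policy.

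**Theorem 4.** *For some $r=O(\epsilon^{-20})$ that depends only on $\epsilon$, we have $W_r\ge W_M-\epsilon$ for every essential graph and every $M$ and $k$.*

*Proof.* Take $r=M_0$. We may assume $M\ge M_0$. By the minimax theorem for finite games, it suffices to find, for each prior $P$, an $r$-round policy with expected gain at least $W_M-O(\epsilon)$. Run Algorithm 1 for $P$ with (3).

For each $i$ and $\lambda\in\Lambda$, consider the game in which we choose a local policy, nature chooses a member of $\mathcal D(G[H_i])$, and our payoff is $g-\lambda c$. Let $\psi_i^\lambda$ be its value and $Q_i^\lambda$ an optimal mixed strategy of nature. Then $v_i(\lambda,Q_i^\lambda)=\psi_i^\lambda$.

Form a random DAG from $D'$ by independently resampling each module from $Q_i^\lambda$. This is valid by Lemma 2(a). Some sequential policy gains at least $W_M$ on it. Lemma 5, with $A$ containing every module, gives
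$$\sum_i\psi_i^\lambda+\lambda\ \ge\ W_M-\Big(1-\sum_i\mu_i\Big)-\epsilon\ \ge\ W_M-g_0-\beta-\epsilon .$$

Draw the local policies independently from our optimal mixed strategies. For every $D$, the mean of $g^\lambda-\lambda c^\lambda$ is at least $\sum_i\psi_i^\lambda$, and its standard deviation is at most $\epsilon^2$. Thus $\mathbb E\Phi(D)\ge W_M-g_0-\beta-2\epsilon$. By Lemma 6 and Theorem 1, the expected total gain under $P$ is at least $W_M-15\epsilon-46\epsilon^2$. ∎

## 5. Lower Bounds

Both results in this section use $k=1$.

**Theorem 5.** *For every $r$ there is an edge-weighted clique with a modular prior such that, for $M=r+1$,*
$$U_r\le U_M-\frac1{17(r+1)}.$$

*Proof.* The clique consists of blocks $B_1,\dots,B_M$ of large odd size $q$ and, for $i\ge2$, a copy $A_i$ of $B_i$. Let $\mu$ be uniform on the edges inside the blocks $B_i$.

Order the blocks independently and uniformly, except that the median of $B_1$ is fixed. Let $a_i\in A_i$ be the copy of the median of $B_i$. The causal order lists, for $i=1,\dots,M$,
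$$a_{i+1}\ (\text{if }i<M),\qquad B_i,\qquad A_i\setminus\{a_i\}\text{ in uniform order }(\text{if }i>1).$$
All admissible orders are equally likely, and whether a vertex may come next depends only on the set already listed. So the prior is modular.

An experiment in $B_i$ reveals $a_{i+1}$. A sequential policy can therefore target every median and resolve a fraction $1/2-o(1)$ of each block, as $q\to\infty$.

Now fix a deterministic $r$-round policy, and let $\Sigma$ be the sum of the resolved fractions of the blocks. The runs between targets are sealed, so $t$ targets in a block resolve at most $t/(t+1)+o(1)$ of it. Hence $\Sigma\le M/2+o(1)$ always. Moreover, $\Sigma\le M/2-1/3+o(1)$ unless each block gets exactly one target.

Call a target in $B_i$, $i\ge2$, *blind* if all targets of earlier rounds lie in blocks $B_j$ with $j\notin\{i-1,i\}$. If each block gets one target, then since $r<M$ some $B_i$ is targeted no later than $B_{i-1}$. So a blind target exists.

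Given the history, the first blind target has a uniform rank in its block. With probability $1/2-o(1)$ it lies in an outer quarter, where by itself it resolves at most $3/8+o(1)$ of the block. It follows that $\mathbb E\Sigma\le M/2-1/16+o(1)$. Dividing by $M$ and taking $q$ large proves the claim. ∎

**Theorem 6.** *There is a constant $\epsilon_0>0$ such that finding a one-round design with expected gain at least $U_1-\epsilon_0$ is NP-hard. This holds with uniform edge weights and a modular prior supported on three given DAGs.*

*Proof.* We reduce from three-dimensional matching with three ground sets of size $q$. For some $\alpha>0$, it is NP-hard to distinguish instances with a matching of size $q$ from those in which every matching has size at most $(1-\alpha)q$ (Petrank, 1994). In the second case any $q$ triples miss at least $\alpha q$ elements, because if they miss $x$ elements, deleting at most $x$ of the triples leaves a matching. We may assume that every element lies in a triple.

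Let $K$ be a clique consisting of the triples and three more vertices $r_1,r_2,r_3$. Let $B_{ji}$ be the set of triples containing element $i$ of ground set $j$. Put $S_{ji}=\{r_j\}\cup B_{j1}\cup\dots\cup B_{ji}$ for $0\le i\le q$. For a large constant $d$ and each element $(j,i)$, add:

- a clique $F_{ji}$ of size $d|K|$, joined to $S_{ji}$;
- an independent set $T_{ji}$ of size $d^2|K|$, joined to $F_{ji}\cup S_{j,i-1}$.

Call the edges between $F_{ji}$ and $T_{ji}$ *main* edges. All other edges have total weight $O(1/d)$.

The DAG $D_j$ orders $K$ as $r_j,B_{j1},\dots,B_{jq},r_{j+1},r_{j+2}$, with the indices of $r$ taken modulo $3$. The sets $F$ and then the sets $T$ follow in a fixed order. All parent sets are cliques, so the graph is chordal. Let $P$ be uniform on $D_1,D_2,D_3$, and let $M=q$. No nonempty proper subset of $K$ is an initial part of two of the three orders. Hence $P$ is modular, with $\phi_v$ the indicator of the parent sets that $v$ has in these DAGs.

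Suppose the targets form a perfect matching, and let $e$ be a main edge of $(j,i)$. The set $X_e$ contains $B_{ji}$ and every $r_{j'}$ with $j'\ne j$. In $D_j$, the set $J_e$ contains $B_{ji}$. In $D_{j'}$, it contains every triple. Either way it contains a target, so $e$ is resolved by Lemmas 2 and 3. The loss is $O(1/d)$.

Now suppose every matching has size at most $(1-\alpha)q$, and take any $q$ targets. Replacing each target in $F_{ji}$ by a triple of $B_{ji}$ shows that $B_{ji}\cup F_{ji}$ has no target for at least $\alpha q$ elements. In $D_j$, the set $B_{ji}\cup F_{ji}\cup\{t\}$ is sealed for each $t\in T_{ji}$, and at most $q$ of these vertices $t$ are targets. Each of these elements carries weight $(1-O(1/d))/(3q)$, and $D_j$ has probability $1/3$. The expected loss is therefore at least $\alpha/9-O(1/d)$.

The gain of a design can be evaluated in polynomial time. Taking $d$ large and $\epsilon_0=\alpha/20$ distinguishes the two cases. ∎

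## 6. Conclusion

With a fixed number of experiments, a constant number of parallel rounds recovers almost as large a portion of any causal structure as fully sequential experimentation. For modular priors with a sampling oracle, such a policy can be run in polynomial time when $k$ is bounded or $M$ is large. For arbitrary priors, a second round removes the computational obstacle to matching the best parallel design.

The exponents are far from practical and we have not optimized them. The true number of rounds lies between $\Omega(1/\epsilon)$ and $O(\epsilon^{-20})$. It also remains open whether the minimax policy can be computed efficiently, and whether Theorem 4 holds when both sides are restricted to deterministic policies.

## References

- Agrawal, R., Squires, C., Yang, K., Shanmugam, K., Uhler, C. (2019). ABCD-strategy: Budgeted experimental design for targeted causal structure discovery. *AISTATS*.
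- Andersson, S., Madigan, D., Perlman, M. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
- Choo, D., Shiragur, K. (2023a). Subset verification and search algorithms for causal DAGs. arXiv:2301.03180.
- Choo, D., Shiragur, K. (2023b). Adaptivity complexity for causal graph discovery. arXiv:2306.05781.
- Choo, D., Shiragur, K., Bhattacharyya, A. (2022). Verification and search algorithms for causal DAGs. *NeurIPS*.
- Devanur, N., Hayes, T. (2009). The AdWords problem: Online keyword matching with budgeted bidders under random permutations. *EC*.
- Esfandiari, H., Karbasi, A., Mirrokni, V. (2021). Adaptivity in adaptive submodularity. *COLT*.
- Farber, M., Jamison, R. (1986). Convexity in graphs and hypergraphs. *SIAM J. Algebraic Discrete Methods* 7.
- Friedman, N., Koller, D. (2003). Being Bayesian about network structure. *Machine Learning* 50.
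- Ghassami, A., Salehkaleybar, S., Kiyavash, N. (2017). Optimal experiment design for causal discovery from fixed number of experiments. arXiv:1702.08567.
- Ghassami, A., Salehkaleybar, S., Kiyavash, N., Bareinboim, E. (2018). Budgeted experiment design for causal structure learning. *ICML*.
- Ghassami, A., Salehkaleybar, S., Kiyavash, N. (2019). Interventional experiment design for causal structure learning. arXiv:1910.05651.
- Gilbert, J., Rose, D., Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* 5.
- Hauser, A., Bühlmann, P. (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13.
- Kearns, M., Mansour, Y., Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
- Petrank, E. (1994). The hardness of approximation: Gap location. *Computational Complexity* 4.
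- Sussex, S., Krause, A., Uhler, C. (2021). Near-optimal multi-perturbation experimental design for causal structure learning. *NeurIPS*.
- Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Applied Probability* 25A.
- Wienöbst, M., Bannach, M., Liśkiewicz, M. (2023). Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR* 24.
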